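# Min-Cut Queries in Directed Networks of Small Tree-width

Claude

*Autonomous unpublished manuscript*

Data structures are presented that return the value of an $s$-$t$ min-cut in a directed $n$-vertex network of tree-width at most $\tau$. Arikati, Chaudhuri, and Zaroliagis obtained query time $O(k)$ after $O(nI_k(n))$ preprocessing, where $I_k$ is the $k$th function of the inverse Ackermann hierarchy and both bounds hide a factor doubly exponential in $\tau$. Here the query time is made polynomial in $k$ and $\tau$, after $2^{O(\tau)}nI_k(n)$ preprocessing. The all-pairs min-cut problem is solved in $O(n^2)$ time for tree-width up to a small fixed power of $\log n$. A second structure has size $2^{O(\tau)}n$ and query time $2^{O(\tau)}$. For real capacities it is built deterministically in time $2^{O(\tau)}n\log^* n$. For polynomially bounded integer capacities a Monte Carlo algorithm builds it in expected time $2^{O(\tau)}n$. The advantages of the two structures cannot be combined: for fixed $\tau$ and large $n$, every linear-size cell-probe structure with $O(\log n)$-bit words and a deterministic query algorithm needs $2^{\Omega(\tau)}$ probes.

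## 1. INTRODUCTION

How much flow can be sent from one vertex to another is a basic question about a network, and it is often asked for many pairs of vertices. A *network* is a directed graph $G=(V,E)$ whose edges have nonnegative capacities. For distinct vertices $s$ and $t$, let $\lambda(s,t)$ be the least total capacity of the edges leaving a vertex set that contains $s$ but not $t$. This is the value of an $s$-$t$ min-cut, and also of an $s$-$t$ max-flow. A *min-cut query* asks for one such value. The *all-pairs min-cut* (APMC) problem asks for all of them.

In an undirected network all these values are encoded by a Gomory–Hu tree [15]. The directed case is harder. Krauthgamer and Trabelsi [23] showed that, under the strong exponential time hypothesis (SETH), the APMC problem has no $O(n^{3-\varepsilon})$-time algorithm even on sparse networks. For planar networks it can be solved in $O(n^2\log^3 n)$ time [24], and with polynomially bounded integer capacities, subquadratic preprocessing gives sublinear query time [20].

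For tree-width at most $\tau$, Arikati, Chaudhuri, and Zaroliagis [4, Theorem 3.1] proved the following tradeoff. For every $k\ge1$, queries take $O(k)$ time after $O(nI_k(n))$ preprocessing, where $I_1(n)=\lceil\log n\rceil$, $I_2(n)=\log^* n$, and so on (Section 2.3). With linear preprocessing they take $O(\alpha(n))$ time. These bounds hide a factor $2^{2^{O(\tau)}}$, which is identified in [4] as the obstacle to practical use. To our knowledge the result has not been improved for directed networks, and its bounds are the ones quoted in [1, 23]. The factor comes from the mimicking networks of Hagerup et al. [16]. Better mimicking networks alone would not make it polynomial, since their size can be exponential in the number of terminals [22].

Our first result (Section 3) is a query time of $(k\tau)^{O(1)}$ after $2^{O(\tau)}nI_k(n)$ preprocessing. Thus the dependence of a query on the tree-width drops from doubly exponential to polynomial. Under SETH the factor $2^{O(\tau)}$ in the preprocessing cannot be made subexponential. We also extend the $O(n^2)$ bound of [4] for the APMC problem from constant tree-width to tree-width $(\log n)^\delta$, for an absolute constant $\delta>0$. These algorithms are deterministic and allow real capacities.

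Our second result removes the tradeoff between size and query time. We give a structure of size $2^{O(\tau)}n$ with query time $k2^{O(\tau)}$, built in time $2^{O(\tau)}nI_k(n)$ (Section 4). If the capacities are polynomially bounded integers, a Monte Carlo algorithm builds the structure for $k=2$ in expected time $2^{O(\tau)}n$ (Section 5). For fixed tree-width this means constant query time after linear expected preprocessing. Comparison-based methods cannot achieve this even on trees [26].

It is natural to ask for linear size together with a query time polynomial in $\tau$. Our third result (Section 6) is that this is impossible. For fixed $\tau\ge16$ and large $n$, a structure of $O(n)$ words of $O(\log n)$ bits with a deterministic query algorithm must read more than $2^{\tau/4-4}$ words on some query. The bound is unconditional, holds for polynomially bounded integer capacities, and lets the constant in $O(n)$ depend arbitrarily on $\tau$. The optimal query time with linear space is therefore $2^{\Theta(\tau)}$, whereas an extra factor of $\log^* n$ in the space brings it down to $\tau^{O(1)}$.

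The reduction to products along tree paths is that of [4], and our tables of cut values are essentially the external flow inequalities of [4, 16]. The use of dominance reporting follows Chan [6]. The hierarchy in Section 4 is in the spirit of Colcombet's factorizations of trees [8], and tabulating small clusters is a method of Gabow and Tarjan [12]. Section 5 adapts ideas from signature sorting [3] and Freivalds' test [11]. The lower bound combines cell sampling [25] with sunflowers, which were used for cell-probe bounds in [13], and with an argument by epochs in the manner of Fredman and Saks [10]. Simulating a monotone circuit by geometrically scaled capacities goes back to [14].

## 2. PRELIMINARIES

Logarithms are binary. The algorithms run on a RAM with $\Theta(\log n)$-bit words. Outside Sections 5 and 6, capacities are real numbers, which occupy one word each and are only added, subtracted, and compared. We take $\tau\ge2$. In the algorithms we may assume $\tau\le\log n$, since otherwise all answers can be tabulated in time $n^{O(1)}=2^{O(\tau)}$.

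### 2.1. *Submodular Functions*

A real function $f$ on the subsets of a finite set is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. We regard a function of several set arguments as a function on the disjoint union of their ground sets. Cut functions are submodular. Submodularity is preserved by taking sums, fixing an argument, and minimizing over an argument. For the last operation, apply the inequality to two minimizers.

**THEOREM 2.1** (Iwata [18]). *A minimizer of a submodular function on $h$ elements can be found deterministically with $h^{O(1)}$ evaluations and $h^{O(1)}$ further steps. The only operations applied to function values are additions, subtractions, and comparisons.*

### 2.2. *Tree Decompositions and Cut Tables*

A *tree decomposition* of $G$ is a tree $T$ with a *bag* $X_i\subseteq V$ at each node $i$. Each edge must have both ends in some bag, and the bags containing any given vertex must form a nonempty subtree. Its *width* is the largest bag size minus one, and the *tree-width* of $G$ is the least possible width. We speak of nodes and arcs in $T$, and of vertices and edges in $G$.

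Korhonen's algorithm [21] finds a decomposition of width at most $2\tau+1$ in time $2^{O(\tau)}n$. We may assume that it is rooted and has $O(n)$ nodes. For each vertex $s$, attach below a node containing $s$ a path of two new nodes with bag $\{s\}$, and call the new leaf $\hat s$. Then duplicate nodes until each has at most two children. The resulting tree $T$ has $m=O(n)$ nodes, and no leaf $\hat s$ has a sibling. We write $p(v)$ for the parent of $v$, and $[u,v]$ for the path from $u$ down to its descendant $v$.

A *state* of node $i$ is a subset of $X_i$, so a node has at most $W=2^{2\tau+2}$ states. Assign each edge to one bag containing its ends, and let $\Lambda$ exceed the total capacity by one. The *cost* of a choice of states $(A_i)$ is the sum of the following submodular *terms*:

- for each node $i$, the capacity of its assigned edges that go from $A_i$ to $X_i\setminus A_i$;
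- for each arc $(i,j)$, the penalty $\Lambda\,|(A_i\triangle A_j)\cap X_i\cap X_j|$.

The choices without penalties are those of the form $A_i=S\cap X_i$ with $S\subseteq V$. The cost of such a choice is the capacity leaving $S$, and every other choice costs at least $\Lambda$. Hence $\lambda(s,t)$ is the minimum cost subject to $A_{\hat s}=\{s\}$ and $A_{\hat t}=\emptyset$.

A term is *below* $v$ if its node or arc lies in the subtree rooted at $v$. For a proper ancestor $u$ of $v$, let $D_{uv}(A,B)$ be the minimum sum of the terms below $u$ but not below $v$, subject to $A_u=A$ and $A_v=B$. Put $M_v=D_{p(v)v}$. For siblings $x,y$, let $J_{xy}(A,B)$ be the minimum sum of the terms below neither of them, subject to $A_x=A$ and $A_y=B$. We treat these tables as matrices and write $\otimes$ for the $(\min,+)$ product.

**LEMMA 2.1.** *The tables $D_{uv}$ and $J_{xy}$ are submodular, and $D_{uv}=D_{uz}\otimes D_{zv}$ for each internal node $z$ of $[u,v]$. If $x$ and $y$ are the siblings that are ancestors of $\hat s$ and $\hat t$, respectively, then*
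$$\lambda(s,t)=\min_{A,B}\ \bigl(J_{xy}(A,B)+D_{x\hat s}(A,\{s\})+D_{y\hat t}(B,\emptyset)\bigr).\tag{1}$$
*All tables $M_v$ and $J_{xy}$ can be computed in time $2^{O(\tau)}n$.*

*Proof.* Each table arises from a sum of submodular terms by minimizing over some arguments. The terms of $D_{uz}$ and $D_{zv}$ partition those of $D_{uv}$, and the two groups share only the argument $A_z$. Likewise, the three groups in (1) partition all terms and share only $A_x$ and $A_y$.

An upward pass finds, for each node and state, the minimum sum of the terms below that node. This gives $M_v$, whose terms are those of $p(v)$, of the arcs to its children, and of the subtree of the sibling of $v$, if any. A downward pass, multiplying by the matrices $M_v$, finds the minimum sum of the terms not below a node. One further minimization over the state of the common parent gives $J_{xy}$. ∎

Lowest common ancestors, and ancestors at a given depth, can be found in constant time after linear preprocessing [5, 17]. Thus $x$ and $y$ in (1) are available in constant time.

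### 2.3. *Tree Products and Clusters*

Let $g^{(j)}$ denote the $j$-fold iterate of $g$. As in [4], put $I_0(n)=\lceil n/2\rceil$, $I_k(n)=\min\{j\ge1: I_{k-1}^{(j)}(n)\le1\}$, and $\alpha(n)=\min\{j:I_j(n)\le j\}$. Let $\mathcal A_0(j)=2j$ and $\mathcal A_k(j)=\mathcal A_{k-1}^{(j)}(1)$. By induction on $k$, for $j\ge1$ we have $I_k(n)\le j$ if and only if $n\le\mathcal A_k(j)$.

**THEOREM 2.2** ([2, 7]; see also [19]). *Let the arcs of an $m$-node rooted tree be labeled from a semigroup, and let $k\ge1$. With $O(mI_k(m))$ time and semigroup operations, one can store the products along a set of paths such that every downward path can be split, in $O(k)$ time, into $O(k)$ stored paths. With $O(m)$ time and operations, the same holds with $\alpha(m)$ in place of $k$.*

We also use a standard partition of $T$, with a parameter $b\ge1$. Going upward, *mark* a node if it is the root or if at least $b$ nodes of its subtree are still unassigned. Those unassigned nodes become its *cluster*. Clusters are connected and have fewer than $2b$ nodes, and there are at most $m/b+1$ of them.

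## 3. QUERY TIME POLYNOMIAL IN THE TREE-WIDTH

The tables of Section 2.2 have exponential size, so a fast query cannot afford to multiply them. The main idea of this section is to leave the product unevaluated and treat the whole query as one submodular minimization, which reads only polynomially many entries.

**THEOREM 3.1.** *Let $G$ be an $n$-vertex network of tree-width at most $\tau$. For every $k\ge1$, preprocessing in time $2^{O(\tau)}nI_k(n)$ allows min-cut queries to be answered in time*
$$\min\{(k\tau)^{O(1)},\ k2^{O(\tau)}\}.$$
*With preprocessing time $2^{O(\tau)}n$, the same query bound holds with $\alpha(n)$ in place of $k$.*

*Proof.* Compute the tables of Lemma 2.1 and apply Theorem 2.2 to the labels $M_v$. One product takes $O(W^3)$ time. Given $s$ and $t$, split $[x,\hat s]$ and $[y,\hat t]$ into $O(k)$ stored paths, and expand the two tables $D$ in (1) accordingly. Then $\lambda(s,t)$ is the minimum, over the states of $O(k)$ nodes, of a sum of $O(k)$ stored entries.

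By Lemma 2.1 this sum is a submodular function on $O(k\tau)$ elements. It can be evaluated in $O(k\tau)$ time, so Theorem 2.1 gives the first bound. Multiplying the matrices gives the second. The last assertion follows in the same way from the second part of Theorem 2.2. ∎

When all pairs are wanted, the factor $\tau^{O(1)}$ per pair can be removed by handling together the pairs on which the minimization behaves identically. We use the following result of Chan [6]. Given $n$ red and blue points in $\mathbb R^d$, the red–blue pairs in which the blue point dominates the red one in every coordinate can be listed in time $2^{O(d)}n^{3/2}$, plus $O(1)$ for each pair listed.

**THEOREM 3.2.** *The APMC problem on $n$-vertex networks of tree-width at most $\tau$ can be solved in time $O(n^2)+2^{\tau^{O(1)}}n^{3/2}$, where the hidden constants do not depend on $\tau$.*

*Proof.* Apply Theorem 3.1 with $k=1$, and let $\rho=\tau^{O(1)}$ bound the query time. Partition $T$ with $b=\lceil m/\rho\rceil+1$, which gives $O(\rho)$ clusters. There are at most $2bn$ pairs for which $\hat s$ and $\hat t$ share a cluster. Answering them one at a time takes $O(n^2+\rho n)$ time.

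Now fix two different clusters, and let $\hat s$ range over the first and $\hat t$ over the second. One of the two has a root $z$ whose subtree is disjoint from the other cluster. Since $b\ge2$, this node is not a leaf. The terms below $z$ share only $A_z$ with the remaining terms. Therefore
$$\lambda(s,t)=\min_{A\subseteq X_z}\bigl(f_s(A)+g_t(A)\bigr).$$
Here $f_s(A)$ is the minimum sum on the side of $\hat s$, subject to $A_z=A$ and $A_{\hat s}=\{s\}$, and $g_t(A)$ is defined likewise with $A_{\hat t}=\emptyset$. These functions are submodular. For each $A$, two passes as in Lemma 2.1 give their values for all $s$ and $t$. The total time is $2^{O(\tau)}n$.

On the ground set $X_z$, the algorithm of Theorem 2.1 is a ternary decision tree of depth $d=\tau^{O(1)}$. Each test asks for the sign of a fixed linear combination of function values, and each leaf names a minimizer. Fix a leaf. On input $f_s+g_t$, each test on the way to it compares a number depending only on $s$ with a number depending only on $t$. We compute these numbers by performing the additions and subtractions on $f_s$ and $g_t$ separately.

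After the numbers are replaced by their ranks, a strict inequality can be written as a weak one, and an equality as two. The pairs that reach the leaf are then the dominating pairs of a point set of dimension at most $2d$. List them, and for each one evaluate $f_s+g_t$ at the minimizer by a single addition.

Every pair is listed exactly once. The remaining work is $2^{O(d)}n^{3/2}$ for each of at most $3^d$ leaves and each of $O(\rho^2)$ pairs of clusters. ∎

Theorem 3.2, and Theorem 3.1 with $k=1$, give the two parts of the following result.

**COROLLARY 3.1.** *There is an absolute constant $\delta>0$ such that the APMC problem can be solved in time $O(n^2)$ for tree-width at most $(\log n)^\delta$, and in time $n^2\log^{O(1)}n$ for tree-width at most $\delta\log n$.*

*Remark.* The reduction of [23, Lemma 3.1] turns a formula with $\nu$ variables and $O(\nu)$ clauses into $O(\nu)$ APMC instances with $2^{\nu/3}\nu^{O(1)}$ vertices. In each of them, deleting $O(\nu)$ vertices leaves components of size $O(\nu)$, so the tree-width is $O(\nu)$. An APMC algorithm running in time $2^{o(\tau)}n^{3-\varepsilon}$ would therefore refute SETH. So would a preprocessing factor of $2^{o(\tau)}$ in Theorem 3.1.

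## 4. A STRUCTURE OF LINEAR SIZE

For general semigroups the tradeoff of Theorem 2.2 is optimal [2]. We get around it by using subtraction. The main idea is that an optimal sequence of states mostly follows a few long optimal sequences, and the cost of a piece of one of those is a difference of two stored values.

Number the states of each node. A *track* on $[u,v]$, where $u\ne v$, assigns a state $Q(x)$ to each node $x$ of the path. Its cost is the sum of $M_x(Q(p(x)),Q(x))$ over $x\ne u$. The least cost of a track with end states $A,B$ is $D_{uv}(A,B)$. Among the tracks attaining it, the lexicographically first one, read from $v$ upward, is *canonical*.

A restriction of a canonical track to a subpath is canonical, since otherwise replacing it would give a cheaper or lexicographically earlier track. In particular, two canonical tracks that agree at two nodes agree between them. Two tracks *meet* if they agree at some node, and are *disjoint* otherwise. The *rank* of $[u,v]$ is the largest number of pairwise disjoint canonical tracks on it. It lies between $1$ and $W$.

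**LEMMA 4.1.** *Let $T'$ be a cluster. Each node $v$ of $T'$ can be given a set $Y(v)$ of at most $W+1$ proper ancestors in $T'$ so that*

(i) *$Y(v)\subseteq Y(p(v))\cup\{p(v)\}$ whenever $v$ is not the root of $T'$;*

(ii) *every entry of a matrix $D_{uv}$ with $u,v\in T'$ is a signed sum of $O(W^2)$ entries of matrices $D_{yx}$ with $y\in Y(x)$.*

*The sets and the signed sums can be constructed from $T'$ and its canonical tracks alone.*

*Proof.* We define node sets $R_1\subseteq\dots\subseteq R_{W+1}$. Let $a_r(v)$ denote the lowest node of $R_r$ on the path from the root of $T'$ to $v$. The set $R_1$ consists of that root. The set $R_{r+1}$ is built from the top down: it contains $R_r$, and every other node $v$ for which $[a_{r+1}(p(v)),v]$ has rank at most $r$. Then $R_{W+1}$ contains every node, and
$$v\notin R_r\quad\Longrightarrow\quad [a_r(v),v]\text{ has rank at least }r.\tag{2}$$
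Put $Y(v)=\{a_r(p(v)):1\le r\le W+1\}$, with $Y=\emptyset$ at the root. Property (i) holds because $a_r(p(v))$ is either $p(v)$ or $a_r(p(p(v)))$. Also $p(v)\in Y(v)$.

We prove the following by downward induction on $r$. If no node of $[u,v]$ other than $u$ lies in $R_r$, then the cost of a canonical track $Q$ on $[u,v]$ is a signed sum of at most $(W+1-r)(4W+2)$ of the permitted entries. The case $r=W+1$ is vacuous, and the case $r=1$ is (ii).

Let $r\le W$, and let $z_1,\dots,z_h$ be the nodes of $R_{r+1}$ on $[u,v]$ other than $u$, from top to bottom. If $h=0$, the induction hypothesis applies. Otherwise it applies to $[u,p(z_1)]$. The arc into $z_1$ and the path $[z_h,v]$ need one entry each. (Paths with a single node are ignored.)

It remains to treat the *blocks* $[z_i,z_{i+1}]$. We have $z_i=a_{r+1}(p(z_{i+1}))$ and $z_{i+1}\in R_{r+1}\setminus R_r$. So the cost of $Q$ on a block is one permitted entry, and each block has rank at most $r$. Let $a=a_r(v)$, and note that $a\in Y(z_i)$ for every $i$. By (2), there are $r$ disjoint canonical tracks on $[a,v]$. In every block $Q$ meets one of them, as otherwise that block would have rank at least $r+1$.

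Let $i$ be the first block not yet accounted for. Let $P$ be one of the $r$ tracks that $Q$ meets there, and let $j$ be the last block in which $Q$ meets $P$. If $j>i+1$, then $Q$ agrees with $P$ on $[z_{i+1},z_j]$, and its cost on that path is
$$D_{az_j}(P(a),P(z_j))-D_{az_{i+1}}(P(a),P(z_{i+1})).$$
Thus in every case at most four entries account for blocks $i,\dots,j$. The track $P$ is met in no later block, so at most $r$ such rounds are needed. We have added at most $4r+2$ entries, which completes the induction. ∎

**THEOREM 4.1.** *Let $G$ be an $n$-vertex network of tree-width at most $\tau$, and let $k\ge1$. A structure of size $2^{O(\tau)}n$ that answers min-cut queries in time $k2^{O(\tau)}$ can be built deterministically in time $2^{O(\tau)}nI_k(n)$.*

*Proof.* We may assume $k\ge2$. Partition $T$ with $b=I_k(m)\le\log^*m$. We first arrange that $D_{uv}$ can be produced in time $W^{O(1)}$ whenever $u$ and $v$ share a cluster. If $b\le W$, we compute and store all these $O(Wm)$ matrices. So suppose $W<b$.

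The *shape* of a cluster is its rooted tree, numbered in preorder, with the bag sizes. Its *type* consists of the shape and, for each canonical track on each path $[u,v]$ in it, the state of that track at $p(v)$. The type determines all canonical tracks and is described by $b^{O(1)}$ bits. For $u\ne p(v)$, the required state is the first one attaining the minimum in $D_{up(v)}\otimes M_v$. Hence all types are found with $O(bm)$ matrix products.

For each type that occurs, carry out the construction of Lemma 4.1 by exhaustive search and tabulate the signed sums. Over all types this takes $2^{b^{O(1)}}=O(n)$ time and space. Each cluster keeps a pointer to the table of its type, and the matrices $D_{yx}$ with $y\in Y(x)$. By (i), each of these takes at most one product to compute. By (ii), any matrix within a cluster can now be assembled in $O(W^4)$ time.

Next form the tree of marked nodes, in which the parent of $z$ is its nearest marked proper ancestor $y$. Label this arc by $D_{yz}$, which is obtained from $M_z$ and at most one matrix within a cluster. Applying Theorem 2.2 to this tree takes $O((m/b+1)I_k(m))=O(m)$ products.

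Consider a path $[u,v]$ that is not within one cluster. Let $z'$ be the root of the cluster of $v$, and let $z$ be the first marked node after $u$. An ancestor query in the tree of marked nodes finds $z$. Omitting factors for one-node paths, we have
$$D_{uv}=D_{up(z)}\otimes M_z\otimes D_{zz'}\otimes D_{z'v}.$$
The outer factors lie within clusters, and $D_{zz'}$ is a product of $O(k)$ stored matrices. So (1) can be evaluated in time $kW^{O(1)}$. ∎

## 5. LINEAR PREPROCESSING FOR INTEGER CAPACITIES

In Theorem 4.1, every step except finding the types takes $2^{O(\tau)}n$ time. A type is determined by the shape and by the signs of some linear forms in the matrix entries. The idea of this section is to locate the leading digits of all these forms at once by hashing, read off those digits, and then check the result.

The *sign pattern* of $x\in\mathbb Z^d$ is the list of the signs of $a\cdot x$ for all $a\in\{-1,0,1\}^d$.

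**LEMMA 5.1.** *Let $d\le(\log^*n)^{O(1)}$, and let $c$ be a constant. Given $N=O(n)$ vectors of dimension $d$ with nonnegative integer entries of size $n^{O(1)}$, a randomized algorithm finds their sign patterns, each packed in a word, in expected time $O(Nd+n)$. With probability at least $1-n^{-c}$ all of them are correct.*

*Proof.* We may assume that $n$ is large. Write the entries with $w=\Theta(\log n)$ binary digits, put $h=\lceil\sqrt w\rceil$, and call $0,h,2h,\dots,h^2$ the *shifts*. For a vector $x$ define
$$y(a,g)=\sum_i a_i\lfloor x_i/2^g\rfloor .$$
Then $y(a,h^2)=0$, and
$$|a\cdot x-2^gy(a,g)|<d2^g,\qquad |y(a,g)-2^hy(a,g+h)|<d2^h .$$
By the first inequality, $a\cdot x$ and $y(a,g)$ have the same sign whenever $|y(a,g)|\ge d$. They are equal when $g=0$. Let $g_a$ be the largest shift with $|y(a,g_a)|\ge d$, or $0$ if there is none. By the second inequality, $|y(a,g_a)|<2d2^h$.

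Each $y(a,g)$ is an integer linear function of the binary digits of $x$. A fixed list of such functions can be evaluated modulo a number $\mu$ in $O(d)$ time, provided that fields of $\log\mu+O(\log d)$ bits, one per function, fit in $O(1)$ words. Indeed, cut each coordinate into $O(1)$ pieces of at most $\frac12\log n$ digits. For each piece and each of its possible values, tabulate the packed residues of its contributions. Adding $O(d)$ table entries then gives fields congruent to the required values. In the same way, one function with $O(\log n)$-bit values can be evaluated exactly.

The tables for one list take $n^{1/2+o(1)}$ time to build. We shall use $O((h+1)^{3^d})=n^{o(1)}$ lists. The packed words in Steps 1 and 2 below have $o(\log n)$ bits, so all further processing of them is also done by table lookup. All tables together take $O(n)$ time.

Choose, once for all vectors, a uniformly random prime $\pi\le2^{w^{1/4}}$ and independent uniformly random integers $r_a\in[1,n^{\lceil c\rceil+2}]$. Process each $x$ as follows.

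1. Evaluate $y(a,g)$ modulo $\pi$ for all $a$ and all shifts $g$. Let $g'_a$ be the largest shift for which the result is not congruent to an integer in $(-d,d)$, or $0$ if there is none.
2. Evaluate $y(a,g'_a)$ modulo $4d2^h$ for all $a$. Let $y'_a$ be the representative in $[-2d2^h,2d2^h)$.
3. Check that every $a$ has $g'_a=0$ or $|y'_a|\ge d$. Evaluate the single function $\sum_a r_ay(a,g'_a)$ exactly, and check that it equals $\sum_a r_ay'_a$. If both checks succeed, output the signs of the $y'_a$. Otherwise compute the pattern directly in $O(d3^d)$ time.

Apart from the direct computation, this takes $O(d)$ time. If $g'_a=g_a$ for all $a$, then $y'_a=y(a,g_a)$ and both checks succeed. Otherwise $\pi$ divides one of $O(d3^dh)$ nonzero integers of $O(w)$ bits, each of which has $O(w)$ prime factors. The probability of this is at most $3^dw^{O(1)}2^{-w^{1/4}}=O(3^{-d})$. So the expected time per vector is $O(d)$.

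An output can be wrong only if the checks succeed although $y'_a\ne y(a,g'_a)$ for some $a$. These numbers are independent of $r_a$, so this has probability at most $n^{-c-2}$. A union bound over the vectors finishes the proof. ∎

**THEOREM 5.1.** *Let $G$ be an $n$-vertex network of tree-width at most $\tau$ with integer capacities of size $n^{O(1)}$, and let $c$ be a constant. In expected time $2^{O(\tau)}n$ one can build a structure of size $2^{O(\tau)}n$ with worst-case query time $2^{O(\tau)}$. With probability at least $1-n^{-c}$, it answers all min-cut queries correctly.*

*Proof.* Follow Theorem 4.1 with $k=2$. Only the computation of types, in the case $W<b$, has to be changed. For each cluster, list the entries of the matrices $M_v$ of its nonroot nodes in preorder, and pad the list with zeros to length $d=2bW^2$. The entries are nonnegative integers of size $n^{O(1)}$. Lemma 5.1 finds the sign patterns of these at most $m/b+1$ vectors in expected time $O(W^2n)$.

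The difference of the costs of two tracks is a linear form in the vector with coefficients in $\{-1,0,1\}$. Hence the shape and the sign pattern determine the type. Together they occupy $o(\log n)$ bits. We compute a type directly only the first time its shape and pattern occur, which happens $n^{o(1)}$ times, and look it up in an array otherwise. ∎

## 6. A LOWER BOUND FOR LINEAR SPACE

We work in the cell-probe model. Let $C$ and $q$ be positive integers. A *$(C,q)$-structure* for a class of $n$-vertex networks stores each network in $Cn$ cells of at most $C\log n$ bits. A deterministic algorithm, given $s$ and $t$, returns $\lambda(s,t)$ after reading at most $q$ adaptively chosen cells. Computation and preprocessing are free.

We first show that a network of tree-width $O(\log q)$ can add up $q+2$ weights selected along a tree path. We then show that $q$ probes cannot produce these sums.

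### 6.1. *The Hard Networks*

Put $\Delta=4(q+2)$ and $r=28Cq$. For $j\ge1$, put
$$\varepsilon_j=\frac1{2^{10}\Delta C^2j^4},\qquad P_j=3j\varepsilon_j^{-q},\qquad d(j)=r\,(q+1)!\,P_j^{\,q}.$$

Generate an ordered tree $\Pi$ in preorder, numbering its nodes $1,2,\dots,L$ as they are created. The root has *level* $q+1$. A node $j$ of level $\ell>0$ has $d(j)$ children of level $\ell-1$, and the nodes of level $0$ are leaves. For $j<u$,
$$j\text{ is an ancestor of }u\iff\max_{j<i\le u}\operatorname{level}(i)=\operatorname{level}(j)-1.\tag{3}$$
Indeed, if $j$ is an ancestor of $u$, then $j+1,\dots,u$ are proper descendants of $j$, and $j+1$ is a child. If it is not, this range contains the first node after the subtree of $j$, whose level is at least that of $j$.

Note that $L>d(1)>2^{10}\Delta C^2$. Until Theorem 6.1 we assume
$$n\ge2^{L^2}.\tag{4}$$

Let $N$ be the largest power of $4$ with $2\Delta N\le n$. Build a forest with layers $1,\dots,L$, whose leaves form layer $1$ and whose roots form layer $L$. Layer $j$ has $N_j=N/4^{\lceil\log j\rceil}$ nodes, which is an integer by (4). Each node of layer $j+1$ has $N_j/N_{j+1}\in\{1,4\}$ children. Since $N/(4j^2)<N_j\le N/j^2$, there are fewer than $2N$ nodes, and
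$$n/N_j<32\Delta j^2.\tag{5}$$
A node of layer $j$ is given the level of node $j$ of $\Pi$.

Each node $x$ of the forest carries a *weight* $\xi(x)\in\{0,\dots,n-1\}$. For a leaf $v$ of the forest, let $v_j$ be its ancestor in layer $j$, with $v_1=v$. For a leaf $u$ of $\Pi$, define
$$\operatorname{sum}(v,u)=\sum_{j}\xi(v_j),$$
where $j$ runs over the path from $u$ to the root of $\Pi$, both ends included.

**LEMMA 6.1.** *For every choice of weights there is an $n$-vertex network, of tree-width at most $4\log q+15$ and with integer capacities at most $n^5$, with the following property. For all $v,u$ there are vertices $s,t$ and a number $\kappa$, none depending on the weights, such that $\lambda(s,t)=\kappa+\operatorname{sum}(v,u)$.*

*Proof.* We first describe a monotone circuit that keeps track of the largest level seen. Let $\beta=\lceil\log(q+2)\rceil$, and choose distinct $\beta$-element sets $E_0,\dots,E_{q+1}\subseteq\{1,\dots,2\beta\}$. None of them contains another. A node $x$ of level $\ell$ has the following gates:

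- If $\ell=0$, a *start gate* with no inputs and value $0$.
- If $x$ has a parent, a *decoder* $g_{x,\sigma}$ for each $0\le\sigma\le q+1$. It is the AND of the parent's wires with indices in $E_\sigma$.
- *Wires* $1,\dots,2\beta$. Wire $i$ is the OR of the decoders $g_{x,\sigma}$ with $i\in E_{\max(\sigma,\ell)}$, and of the start gate if $\ell=0$ and $i\in E_0$.

The *charging gate* of $x$ is its start gate if $\ell=0$, and $g_{x,\ell-1}$ otherwise. It exists because the roots of the forest have level $0$.

Force the start gate of $v_u$ to be $1$. All gates of $v_j$ with $j>u$ stay $0$. For $j\le u$, induction shows that the wires of $v_j$ with value $1$ are those in $E_\sigma$, where $\sigma$ is the largest level among $j,\dots,u$. By (3), the charging gate of $v_j$ has value $1$ exactly when $j$ is on the path from $u$ to the root of $\Pi$.

The vertices of the network are the gates, a *marker* for each node of the forest, and one more vertex $\bot$. Each node contributes at most $\Delta$ vertices, so there are at most $n$ in all. We add isolated vertices to reach $n$.

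Let $\Gamma=2\Delta+2$. A gate $g$ in layer $j$ has *scale* $\omega_g=n\Gamma^{2j-1}$ if it is a wire, and $\omega_g=n\Gamma^{2j}$ otherwise. Its *threshold* $\theta_g$ is $\beta$ if it is a decoder, and $1$ otherwise. The edges are:

- from each input of a gate $g$ to $g$, of capacity $2\omega_g$;
- from each gate $g$ to $\bot$, of capacity $(2\theta_g-1)\omega_g$;
- from the charging gate of $x$ to the marker of $x$, of capacity $\xi(x)$;
- from each marker to the markers of the children, and from $\bot$ to the markers of the roots, of capacity $n^5$.

By (4), edges of the first three kinds have capacity at most $n\Gamma^{2L+1}\le n^2$.

For each node $x$, take a bag containing $\bot$ and the wires and markers of $x$ and its parent. For each other gate of $x$, attach a copy of this bag with that gate added. Joining the bags as in the forest, and linking the root bags, gives a tree decomposition of width at most $4\beta+3\le4\log q+15$.

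Let $s$ be the start gate of $v_u$ and $t$ the marker of $v$, and consider an $s$-$t$ min-cut. The set $\{s\}$ has outgoing capacity less than $n^5$, so no edge of the fourth kind is cut. Hence $\bot$ and the markers of $v_1,\dots,v_L$ are on the sink side.

Suppose a gate $g\ne s$ has $i$ inputs on the source side. Its incoming edges and its edge to $\bot$ contribute $(2\theta_g-1)\omega_g$ if $g$ is on the source side, and $2i\omega_g$ otherwise. These amounts differ by at least $\omega_g$. The gate feeds at most $\Delta$ gates, each of scale $\omega_g/\Gamma\ge n$. Its other edges therefore have total capacity at most $(2\Delta+1)\omega_g/\Gamma<\omega_g$. By minimality, $g$ is on the source side if and only if $i\ge\theta_g$.

So the gates on the source side are exactly those of value $1$ in the circuit with $s$ forced. The edges of the first two kinds thus contribute an amount $\kappa$ that does not depend on the weights. Those of the third kind contribute at least $\operatorname{sum}(v,u)$. Equality is attained by placing all remaining markers on the source side, which cuts no edge of the fourth kind. ∎

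### 6.2. *Counting Probes*

The idea is to reveal the weights layer by layer, together with a growing random sample of cells. The sample is too small to say much about the next layer. Yet if $q$ probes sufficed, a short piece of advice would let us predict weights in many layers.

**LEMMA 6.2.** *Under (4), there is no $(C,q)$-structure for the networks of Lemma 6.1.*

*Proof.* Suppose there is one. It returns $\operatorname{sum}(v,u)$ with at most $q$ probes. Choose the weights and a leaf $v$ of the forest uniformly and independently. Independently give each cell address a uniform label in $[0,1]$. Let $Z_j$ be the set of cells with label at most $\varepsilon_j$, so that $Z_1\supseteq Z_2\supseteq\cdots$.

Let $\mathcal F_j$ consist of all labels, the contents of $Z_j$, and all weights in layers $j+1,\dots,L$. Then $\mathcal F_{j-1}$ determines both $\mathcal F_j$ and the weights in layer $j$. Call a node $x$ of layer $j$ *exposed* if its actual weight has probability greater than $n^{-1/2}$ conditional on $\mathcal F_j$.

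*Step 1: With probability at least $3/4$, no $v_j$ is exposed.* The weights in layer $j$ are independent of the labels and of the higher layers. The expected number of bits in $Z_j$ is at most $\varepsilon_jC^2n\log n$. Writing $H$ for entropy and summing over the nodes $x$ of layer $j$, we obtain
$$\sum_x H(\xi(x)\mid\mathcal F_j)\ge(N_j-\varepsilon_jC^2n)\log n .$$
Given $\mathcal F_j$, fewer than $\sqrt n$ values have probability greater than $n^{-1/2}$. Hence
$$H(\xi(x)\mid\mathcal F_j)\le1+\bigl(1-\tfrac12\Pr[x\text{ is exposed}]\bigr)\log n .$$
The node $v_j$ is uniform in its layer, so (5) gives
$$\Pr[v_j\text{ is exposed}]\le\frac2{\log n}+\frac{2\varepsilon_jC^2n}{N_j}\le\frac2{\log n}+\frac1{16j^2}.$$
By (4), the sum over $j\le L$ is at most $1/4$.

*Step 2: Kernels.* Fix the weights and $v$. We assign to nodes $j$ of $\Pi$ sets of cells $K(j)$, called *kernels*. For a leaf $u$, let $K(u)$ be the set of cells read for $\operatorname{sum}(v,u)$. Treat the levels $1,2,\dots$ in turn. If some node $j^*$ of the current level has $r$ children with the same kernel, stop.

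Otherwise, the children of each node $j$ of this level have more than $(q+1)!P_j^q$ distinct kernels. More than $q!P_j^q$ of these have the same size, which is at most $q$. By the sunflower lemma [9], any such family contains $P_j$ sets whose pairwise intersections are all equal. Let $K(j)$ be this common intersection. It is strictly smaller than the $P_j$ sets, and their parts outside it, the *petals*, are disjoint.

A kernel at level $\ell$ thus has at most $q-\ell$ cells. Kernels at level $q$ are empty, so the process stops at level $q+1$ at the latest.

The labels are independent of the kernels. The probability that some node $j$ with a sunflower has no petal contained in $Z_j$ is therefore at most
$$\sum_j(1-\varepsilon_j^q)^{P_j}\le\sum_je^{-3j}<\tfrac14 .$$
Suppose that there is no such node. Then each node $j$ with a kernel has a leaf $u_j$ in its subtree such that
$$K(u_j)\subseteq K(j)\cup Z_j.\tag{6}$$
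For a leaf, take $u_j=j$. Otherwise take a child $i$ whose petal lies in $Z_j$, and put $u_j=u_i$. Then (6) follows by induction, since $i>j$ and so $Z_i\subseteq Z_j$.

*Step 3: Advice.* An *advice* consists of

- $r$ distinct nodes $j$ of $\Pi$, each with a leaf $u_j$ of its subtree;
- the addresses and proposed contents of at most $q$ cells;
- an integer $\Sigma$ with $0\le\Sigma<n^2$.

By (4) and the choice of $r$, the number of advices is at most
$$L^{2r}(Cn^{C+1}+1)^qn^2\le n^{r/4+(C+3)q+2}\le n^{r/2-1}.$$

Given $v$, an advice yields a *guess* for $\xi(v_j)$ at each of its nodes $j$. Simulate the query for $\operatorname{sum}(v,u_j)$, taking cell contents from the advice where possible and otherwise from $Z_j$. From the result subtract $\Sigma$ and the weights $\xi(v_i)$ for the nodes $i\ne j$ on the path from $u_j$ to $j$. If the simulation cannot be completed, guess $0$. All these $i$ exceed $j$, so for fixed $v$ and fixed advice the guess is a function of $\mathcal F_j$.

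Say that the advice *succeeds at $j$* if the guess is correct and $v_j$ is not exposed. For fixed $v$, this has probability at most $n^{-1/2}$ conditional on $\mathcal F_j$, by the definition of an exposed node. Moreover, $\mathcal F_j$ determines success at every node larger than $j$. Taking the $r$ nodes in decreasing order, we see that a fixed advice succeeds at all of them with probability at most $n^{-r/2}$. So the probability that any advice does so is at most $1/n$.

On the other hand, with probability at least $1/2$, no $v_j$ is exposed and (6) holds. In that case form an advice from the $r$ children of $j^*$ found in Step 2, their leaves $u_j$, and the true contents of their common kernel. Let $\Sigma$ be the sum of $\xi(v_i)$ over $j^*$ and its ancestors $i$. By (6), every simulation reproduces the true query, so this advice succeeds at all its nodes. This is a contradiction. ∎

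It remains to estimate $L$.

**THEOREM 6.1.** *Let $1\le q\le2^{\tau/4-4}$. If there is a $(C,q)$-structure for the $n$-vertex networks of tree-width at most $\tau$ with integer capacities at most $n^5$, then $I_{2q+3}(n)=O(C+q)$, with an absolute hidden constant.*

*Proof.* We have $4\log q+15\le\tau$, so Lemmas 6.1 and 6.2 give $n<2^{L^2}$.

Let $\phi_\ell(j)$ be the first number after the subtree of a node with level $\ell$ and number $j$. Then $\phi_0(j)=j+1$, $\phi_\ell(j)=\phi_{\ell-1}^{(d(j))}(j+1)$, and $L<\phi_{q+1}(1)$. These functions are increasing. For $j\ge C+q$ we have $d(j)\le j^{O(j^2)}$. Hence there is $j_0=O(C+q)$ such that $j+d(j)\le\mathcal A_3(j-1)$ for all $j\ge j_0$.

We claim that $\phi_\ell(j)\le\mathcal A_{2\ell+1}(j)$ for $j\ge j_0$. This is clear for $\ell=0$. For $\ell\ge1$, induction gives
$$\phi_\ell(j)\le\mathcal A_{2\ell-1}^{(d(j))}(\mathcal A_{2\ell}(j))=\mathcal A_{2\ell}(j+d(j))\le\mathcal A_{2\ell}(\mathcal A_{2\ell+1}(j-1))=\mathcal A_{2\ell+1}(j).$$
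Thus $L\le\mathcal A_{2q+3}(j_0)$, and
$$n<2^{L^2}\le\mathcal A_{2q+2}(L)\le\mathcal A_{2q+3}(j_0+1).$$
That is, $I_{2q+3}(n)\le j_0+1$. ∎

For fixed $q$, the function $I_{2q+3}(n)$ tends to infinity. Taking $q=\lfloor2^{\tau/4-4}\rfloor$ and $C$ constant, we obtain the following.

**COROLLARY 6.1.** *Fix $\tau\ge16$, and consider networks of tree-width at most $\tau$ with integer capacities at most $n^5$. For all large $n$, a min-cut structure of $O(n)$ words of $O(\log n)$ bits with a deterministic query algorithm needs more than $2^{\tau/4-4}$ probes in the worst case.*

The query times of Theorem 5.1, and of Theorem 4.1 for fixed $k$, are therefore optimal up to the constant in the exponent. Theorem 6.1 also shows that, for large fixed $\tau$, a structure with $q=\tau^{O(1)}$ probes needs $\Omega(nI_{2q+3}(n))$ words. So some factor from the inverse Ackermann hierarchy is unavoidable in the first part of Theorem 3.1.

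## 7. CLOSING REMARKS

For min-cut queries, the tradeoff between size and query time disappears when a query may take time $2^{O(\tau)}$, and persists when it must take time $2^{o(\tau)}$. Several questions remain. The linear-time construction of Section 5 is Monte Carlo and needs polynomially bounded integer capacities; we have not obtained the same dependence on $\tau$ deterministically. The constants in the exponents of the upper and lower bounds do not match. The lower bound uses the branching of the forest, and leaves open whether linear size and polynomial query time can be combined when the parameter is path-width. Finally, the polynomial in Theorem 3.1 comes from general submodular minimization, and a method designed for cut tables might lower its degree.
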